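\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{How Much Data Does Neural System Level Synthesis Need?\\ Minimax Rates under Bounded Independent Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
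Neural System Level Synthesis (Neur-SLS) trains a stabilizing policy for a nonlinear system on sampled disturbance trajectories. We determine how many trajectories are needed to compete with \emph{all} stabilizing policies that stay within a fixed distance of the base controller. We assume a known model, a base loop with finite incremental $\ell_p$-gain, a Lipschitz loss, and bounded disturbances that are independent in time with unknown laws. We obtain the worst-case excess cost up to universal constants for every $p$ and every horizon $T\geq3$. With $m$ inputs, an excess average cost of order $\eps$ takes $m\eps^{-2p}\log(e/\eps)$ trajectories if $p<\infty$ and the horizon is long, and $mT\eps^{-2}$ if $p=\infty$. For state-space systems with a fixed contraction rate it takes $m\eps^{-2}$. These numbers do not grow with the state dimension $n$. They are attained by exactly minimizing a training loss in which time samples from different trajectories are recombined. In contrast, every method that uses the data only through the usual Neur-SLS losses can require of order $n\eps^{-4}/\log(1/\eps)$ trajectories, whatever its architecture, regularizer and optimizer. The results concern data, not computation.
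\end{abstract}

\section{Introduction}

A central goal of Nonlinear Optimal Control (NOC) is to minimize a general cost without giving up closed-loop stability. System Level Synthesis \cite{wang2019,ho2020} approaches this goal by designing closed-loop maps. Building on it, Furieri, Galimberti and Ferrari-Trecate \cite{neursls} showed that a strongly stabilizing base controller and a free stable operator acting on the disturbances describe all stabilizing policies. Their Neur-SLS method takes this operator to be a stable neural network \cite{ren} and minimizes the average cost over $S$ sampled disturbance trajectories. Related constructions are now a standard route to stability by design \cite{boost,react,tutorial}.

The authors of \cite{neursls} conclude that global optimality calls for ever larger classes of stable operators. This raises a statistical difficulty. A rich operator can recognize a training trajectory from its first entries and exploit the remaining ones, although it is causal. It is therefore unclear whether learning over all stabilizing policies is possible with a moderate amount of data.

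Existing guarantees fall into two groups. First, \emph{class-dependent bounds} involve the capacity of a policy class \cite{pegasus} or a divergence from a prior over controllers \cite{pacbayes}, and they weaken as the class grows. Second, \emph{class-free bounds} exploit independence in time. Sampling methods for multistage programs \cite{shapiro} and sparse sampling \cite{kmn} use a number of scenarios that is exponential in the horizon. Bounds for learning with product empirical measures \cite{guo} and for decision processes with exogenous inputs \cite{wan} grow with the horizon and with the number of disturbance values. Horizon-free bounds are known for particular problems, such as posted pricing \cite{jin} and inventory control \cite{xie}. To our knowledge, the minimax sample complexity of the problem posed in \cite{neursls} has not been determined.

\subsection{Contributions}
We work with a known model, bounded independent disturbances, bounded learned inputs, a Lipschitz loss, and a base loop with finite incremental $\ell_p$-gain.

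Theorem~\ref{th:main} gives matching upper and lower bounds on the worst-case sample complexity, including the logarithmic factor. The state dimension and the complexity of the optimal policy do not enter. The exponent $p$, which plays no distinguished role in the parametrization of \cite{neursls}, determines the rate. Theorem~\ref{th:contr} gives the sharp rate $\sqrt{m/S}$ for contracting state-space systems. Theorem~\ref{th:erm} shows that no choice of architecture allows the training loss of \cite{neursls} to attain the rate of Theorem~\ref{th:main}.

Our learner combines the product empirical measure, as in \cite{guo}, with an adversarially smoothed loss, as in \cite{sinha}. The proofs use chaining \cite{blm}, a total-variance argument in the spirit of \cite{azar}, and Assouad's method \cite{tsybakov}. The main new step is to chain \emph{dynamic programs} along a single test trajectory. Only the input sequence then has to be counted, and neither policies nor states are ever covered.

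\smallskip
\textbf{Notation:} We fix arbitrary norms $|\cdot|$ on $\R^n$ and $\R^m$, with the absolute value on $\R$. We write $\xb=(x_0,x_1,\ldots)$ and $x_{j:i}=(x_i,\ldots,x_j)$. The set $\mathcal L_p$ consists of the causal operators that map $\ell_p$ into $\ell_p$. For a horizon $T$ and $p\in[1,\infty]$,
\[
\|\xb\|=\Big(\frac1T\sum_{t=0}^{T-1}|x_t|^p\Big)^{1/p},
\]
with the maximum if $p=\infty$. Sums over $t$ run from $0$ to $T-1$ unless stated otherwise. For a probability measure $P$, $Pg$ is the mean of $g$. We set $\osc g=\max g-\min g$, and $\sat$ is the projection onto $[-1,1]$. The letter $C$ denotes universal constants.

\section{Problem Statement and Recombined Training}
\label{sec:problem}

As in \cite{neursls}, consider
\begin{equation}\label{eq:sys}
\begin{aligned}
x_t&=f_t(x_{t-1:0},u_{t-1:0})+w_t,\qquad x_0=w_0,\\
\ub&=\mathbf K'(\xb)+\vb,\qquad \vb=\M(\wb),
\end{aligned}
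\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^m$. The base controller $\mathbf K'$ is such that $(\wb,\vb)\mapsto(\xb,\ub)$ lies in $\mathcal L_p$. The disturbance is reconstructed from the model, and every $\M\in\mathcal L_p$ gives an $\ell_p$-stable closed loop \cite[Th.~2]{neursls}. The average loss of a trajectory is
\[
c(\wb,\vb)=\frac1T\sum_t l(x_t,u_t).
\]
We make three assumptions on the horizon $0\le t<T$.
\begin{itemize}
\item[(A1)] The disturbances $w_t\sim\mathcal D_t$ are independent and $|w_t|\le1$. The laws $\mathcal D_t$ are unknown.
\item[(A2)] The learned inputs satisfy $|v_t|\le1$.
\item[(A3)] Any two trajectories with $|w_t|,|v_t|\le1$ satisfy
\begin{align*}
\|\Delta\xb\|+\|\Delta\ub\|&\le\gamma(\|\Delta\wb\|+\|\Delta\vb\|),\\
|\Delta l(x_t,u_t)|&\le L(|\Delta x_t|+|\Delta u_t|),
\end{align*}
where $\Delta$ denotes the difference between them.
\end{itemize}
Other bounds in (A1) and (A2) are handled by rescaling the norms. No convexity is assumed. By (A3),
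\begin{equation}\label{eq:lip}
|\Delta c|\le L\gamma(\|\Delta\wb\|+\|\Delta\vb\|).
\end{equation}

Call a measurable $\M\in\mathcal L_p$ \emph{admissible} if it obeys (A2). Let
\[
J(\M)=\E\,c(\wb,\M(\wb)),\qquad J^\star=\inf_{\M\text{ admissible}}J(\M).
\]
Under any causal policy, $\ub-\mathbf K'(\xb)$ is a causal function of $\wb$. Setting this function to zero from time $T$ on puts it in $\mathcal L_p$ and does not change the cost. Hence $J^\star$ is the optimal cost over all stabilizing policies that obey (A2).

\begin{definition}
A \emph{learner} knows the model, the base controller and the loss. It receives $S\ge1$ independent trajectories $\wb^1,\ldots,\wb^S$ and returns, possibly at random, an admissible $\hat\M$. Its \emph{excess cost} is $\E[J(\hat\M)]-J^\star$.
\end{definition}

\smallskip
Neur-SLS minimizes $\frac1S\sum_s c(\wb^s,\M(\wb^s))$. We modify this problem as follows. Let $q$ be a measurable quantizer from the unit ball of $\R^n$ to a finite subset $\W$ of that ball, and let $\V$ be a finite subset of the unit ball of $\R^m$. Define
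\[
\hat P_t=\frac{1}{S+1}\Big(\sum_{s=1}^S\delta_{q(w_t^s)}+\operatorname{Unif}(\W)\Big),\qquad \hat P=\bigotimes_t\hat P_t.
\]
A draw from $\hat P$ picks a new training trajectory at every time step, and occasionally a uniformly random value. Given a training loss $\phi$, the \emph{recombined problem} is
\begin{equation}\label{eq:train}
\min_{\pi:\W^T\to\V^T\text{ causal}}\ \E_{\zb\sim\hat P}\,\phi(\zb,\pi(\zb)).
\end{equation}
For any minimizer $\hat\pi$, the learned operator applies $\hat\pi(q(\wb))$ up to time $T-1$ and zero afterwards. It is admissible, and hence stabilizing, for every data set.

\section{Main Result: Minimax Sample Complexity}
\label{sec:main}

For $\eps\in(0,1]$, let $\tau=\min\{T,\eps^{-2p}\}$, with $\tau=T$ if $p=\infty$, and define
\begin{equation}\label{eq:N}
N_p(\eps)=\frac{m}{\eps^2}\,\tau^{1-1/p}\Big(1+\frac{\log\tau}{2p}\Big).
\end{equation}

\begin{theorem}\label{th:main}
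Let $p\in[1,\infty]$ and $\eps\in(0,1]$.
\begin{enumerate}
\item Assume (A1)--(A3) and $S\ge N_p(\eps)$. With $q,\V,\phi$ chosen as in Section~\ref{sec:upper}, any learner that solves \eqref{eq:train} has excess cost at most $CL\gamma\eps$.
\item Let $T\ge3$, $n\ge1+\log_2(mT^2)$ and $S\le N_p(\eps)$. There are a system and a loss satisfying (A3) with $\gamma=2$ and $L=1$ such that every learner has excess cost at least $\eps/C$ for some i.i.d.\ disturbance obeying (A1).
\end{enumerate}
The constant $C$ does not depend on $n,m,T,p,\eps$ or the norms.
\end{theorem}

\smallskip
If $p<\infty$ and $T\ge\eps^{-2p}$, then $N_p(\eps)=m\eps^{-2p}\log(e/\eps)$. Thus the required number of trajectories stops growing with the horizon, even though each time step has its own unknown law. This saturation is lost for $p=\infty$, where $N_\infty(\eps)=mT\eps^{-2}$.

The exponent $2p$ has a simple origin. An undetectable bias of size $S^{-1/2}$ alters that fraction of the entries of a discrete disturbance, which is a change of size $S^{-1/(2p)}$ in the norm $\|\cdot\|$. The same effect occurs in the Wasserstein convergence of empirical measures \cite{fournier}.

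Both parts of the proof use
\[
a=\tau^{-1/(2p)}\in[\eps,1],\qquad k=m\log(e/a),
\]
so that $N_p(\eps)=k\tau a^2/\eps^2$. Since $y^{1/p}=a(\sqrt\tau y)^{1/p}$ for $y>0$,
\begin{equation}\label{eq:star}
a\min\{1,\sqrt\tau y\}\le y^{1/p}\le a(1+\sqrt\tau y).
\end{equation}

\subsection{Proof of the upper bound}\label{sec:upper}
After dividing the loss by $L\gamma$, we may assume $L\gamma=1$.

\emph{Choice of the learner.} Take any quantizer with $|q(w)-w|\le\eps$. For $j\ge0$, let $\V_j$ be an $a2^{-j}$-net of the unit ball of $\R^m$ with at most $(3\cdot2^j/a)^m$ points. Let $r_j$ be a nearest-point map onto $\V_j$, applied to sequences entry by entry. With $\omega=2a\sqrt\tau/T$, define the smoothed loss
\[
c^\omega(\zb,\vb)=\max_{\zb'\in\W^T}\big[c(\zb',\vb)-\omega\,\#\{t:z'_t\ne z_t\}\big].
\]
Changing one entry of $\zb$ changes $c^\omega$ by at most $\omega$. Sequences that differ in a fraction $y$ of their entries are at distance at most $2y^{1/p}$, so \eqref{eq:lip} and \eqref{eq:star} give
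\begin{equation}\label{eq:smooth}
c\le c^\omega\le c+2a.
\end{equation}
We take $\V=\V_I$, with the following choices.
\begin{itemize}
\item If $a\le256\eps$, then $I=0$ and $\phi=c^\omega$.
\item If $a>256\eps$, then $I=\lceil\log_2(a/\eps)\rceil\ge9$ and $\phi=c$. In this case $\tau=T$.
\end{itemize}

\emph{Dynamic programming along a test trajectory.} Let $\wb$ be a fresh disturbance, independent of the data. Put $\zb=q(\wb)$, $\vb=\hat\pi(\zb)$ and $\xi_t=(z_{t-1:0},v_{t-1:0})$, and let $P_t$ be the law of $z_t$. For \emph{any} loss $\varphi$ on $\W^T\times\V^T$, set $V_T=\varphi$ and
\[
G_t(\xi,z)=\min_{v\in\V}V_{t+1}(\xi,z,v),\qquad V_t(\xi)=\hat P_tG_t(\xi,\cdot).
\]
The function $G_t$ depends on the data only through the samples at times later than $t$. Define
\[
\alpha_t=V_{t+1}(\xi_{t+1})-G_t(\xi_t,z_t)\ge0,
\]
and abbreviate $G_t(\xi_t,\cdot)$ to $G_t$. As $z_t$ is independent of the data and of $\xi_t$, telescoping yields
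\begin{equation}\label{eq:tele}
\E[\varphi(\zb,\vb)-V_0]=\E\sum_t\alpha_t+\E\sum_t(P_t-\hat P_t)G_t.
\end{equation}

\begin{lemma}\label{le:comp}
Take $\varphi=\phi$, and suppose that changing one entry of $\zb$ changes $\phi$ by at most $\omega'$. Then $\alpha_t=0$ for all $t$, and every admissible $\M$ satisfies
\[
\E V_0\le\E\,\phi\big(\zb,r_I(\M(\wb))\big)+T\omega'/S.
\]
\end{lemma}
\begin{proof}
Telescoping under $\hat P$ shows that the objective in \eqref{eq:train} is $V_0$ plus the $\hat P$-mean of $\sum_t\alpha_t$. The map that always selects a minimizing input has $\alpha_t\equiv0$. Since $\hat P$ has full support, so does every minimizer.

Independently for each $t$, let $\tilde z_t$ equal $z_t$ with probability $S/(S+1)$ and be uniform on $\W$ otherwise. By (A1), the law of $\tilde\zb$ is $\E\hat P$. The pairs $(w_t,\tilde z_t)$ are independent, so we can realize them with $w_t$ a function of $(\tilde z_t,\zeta_t)$, where the auxiliary sequence $\zeta$ is independent of $\tilde\zb$. For each fixed $\zeta$, the map $\tilde\zb\mapsto r_I(\M(\wb))$ is feasible for \eqref{eq:train} and does not depend on the data. Hence $\E V_0\le\E\,\phi(\tilde\zb,r_I(\M(\wb)))$. On average, $\tilde\zb$ and $\zb$ differ in at most $T/S$ entries.
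\end{proof}

It remains to bound the last sum in \eqref{eq:tele}. The difficulty is that $\xi_t$ depends on the samples at time $t$. It does so only through the inputs, and the next lemma pays for this dependence once for the whole horizon.

\begin{lemma}\label{le:dev}
For each $\zb\in\W^T$ and each label sequence $\beta\in\{1,\ldots,K\}^T$, let $g_t^{\zb,\beta}:\W\to\R$ depend on the data only through the samples at times later than $t$, with $\osc g_t^{\zb,\beta}\le o$. Let $g_t$ be its value at the test sequence $\zb$ and at an arbitrary random $\beta$. If $\kappa\ge\log(6K)$ and $0<\lambda\le1/o$, then
\begin{equation}\label{eq:bern}
\E\sum_t|(P_t-\hat P_t)g_t|\le\lambda\,\E\sum_t\Var_{P_t}g_t+\frac{T\kappa}{\lambda S}.
\end{equation}
Moreover,
\begin{equation}\label{eq:hoef}
\E\sum_t|(P_t-\hat P_t)g_t|\le2To\sqrt{\kappa/S}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar P_t$ be the empirical law of $q(w_t^1),\ldots,q(w_t^S)$. Fix $\zb$, $\beta$ and signs $\sigma\in\{\pm1\}^T$, and put
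\[
Y=S\sum_t\big[\lambda\sigma_t(P_t-\bar P_t)g_t^{\zb,\beta}-\lambda^2\Var_{P_t}g_t^{\zb,\beta}\big].
\]
The $t$-th term involves only samples at times $t$ and later. Since $e^x\le1+x+x^2$ for $|x|\le1$, its exponential has mean at most one given the samples later than $t$. Integrating out the samples at times $0,1,\ldots,T-1$, in this order, gives $\E e^Y\le1$. Therefore
\[
\E\max_{\beta,\sigma}Y\le T\log(2K).
\]
This bound can be averaged over the test sequence, which is independent of the data. Also, $|(\hat P_t-\bar P_t)g_t|\le1/(\lambda S)$ and $\log(2K)+1\le\kappa$. This proves \eqref{eq:bern}. For \eqref{eq:hoef}, take $\lambda=\sqrt{\kappa/S}/o$ if $\kappa\le S$, and use the trivial bound $To$ otherwise.
\end{proof}

\emph{A chain of dynamic programs.} Define
\[
\varphi^0(\zb,\vb)=c^\omega(\zb,r_0(\vb)),\qquad \varphi^j(\zb,\vb)=c(\zb,r_j(\vb))
\]
for $1\le j\le I$. In both cases $\varphi^I=\phi$. By \eqref{eq:lip} and \eqref{eq:smooth},
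\[
|\varphi^j-\varphi^{j-1}|\le\eta_j:=7a2^{-j}.
\]
Let $V^j_t,G^j_t,\alpha^j_t$ correspond to $\varphi^j$. All of them are evaluated along the \emph{same} test trajectory, generated by $\hat\pi$. With $G_t^{-1}=0$, set
\[
A_j=\E\sum_t\alpha_t^j,\quad D_j=\E\sum_t\big|(P_t-\hat P_t)(G_t^j-G_t^{j-1})\big|.
\]
The difference $G_t^j-G_t^{j-1}$ depends on past inputs only through their images under $r_j$ and $r_{j-1}$, or under $r_0$ alone if $j=0$. Lemma~\ref{le:dev} therefore applies to it with $K\le(3\cdot2^j/a)^{2m}$ and
\begin{equation}\label{eq:kappa}
\kappa=\kappa_j:=4(j+1)k.
\end{equation}

Minimization and averaging under a product measure preserve the bound $\omega$ on the effect of one entry. Hence $\osc G_t^0\le\omega$. The condition $S\ge N_p(\eps)$ reads $T\omega\sqrt{k/S}\le2\eps$, so \eqref{eq:hoef} gives
\begin{equation}\label{eq:D0}
D_0\le8\eps.
\end{equation}

Now let $1\le j\le I$, and write $g_t=G_t^j-G_t^{j-1}$ and $R_t=V_t^j(\xi_t)-V_t^{j-1}(\xi_t)$. Both are bounded in absolute value by $\eta_j$. Subtracting \eqref{eq:tele} for $j$ and $j-1$ gives
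\begin{equation}\label{eq:A}
A_{j-1}\le A_j+2\eta_j+D_j.
\end{equation}
We have $R_t=\hat P_tg_t$ and $R_{t+1}=g_t(z_t)+\alpha^j_t-\alpha_t^{j-1}$. Consequently,
\begin{multline*}
g_t(z_t)^2-(P_tg_t)^2\le R_{t+1}^2-R_t^2\\
+2\eta_j\big(\alpha_t^j+\alpha_t^{j-1}+|(P_t-\hat P_t)g_t|\big).
\end{multline*}
The left side has mean $\E\Var_{P_t}g_t$. Summing over $t$ gives a variance bound with no factor $T$:
\begin{equation}\label{eq:var}
\E\sum_t\Var_{P_t}g_t\le\eta_j^2+2\eta_j(A_j+A_{j-1}+D_j).
\end{equation}

Let $\delta_j=2\sqrt{j+1}\,\eps/a$. Since $\tau=T$, we have $T\kappa_j/S\le\delta_j^2$. Since $I\ge9$, we have $\delta_j\le4\sqrt{I+1}\,2^{-I}\le1/22$. We show by downward induction that
\begin{equation}\label{eq:ind}
A_j\le3\eta_j,\qquad D_j\le22\,\delta_j\eta_j\qquad(1\le j\le I).
\end{equation}
Lemma~\ref{le:comp} gives $A_I=0$. Suppose $A_j\le3\eta_j$. By \eqref{eq:A}, the right side of \eqref{eq:var} is at most $17\eta_j^2+4\eta_jD_j$. Applying \eqref{eq:bern} with $o=2\eta_j$ and $\lambda=\delta_j/\eta_j$ gives
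\[
D_j\le18\,\delta_j\eta_j+4\delta_jD_j.
\]
Thus $D_j\le22\delta_j\eta_j\le\eta_j$, and \eqref{eq:A} gives $A_{j-1}\le6\eta_j=3\eta_{j-1}$. This proves \eqref{eq:ind}. Together with \eqref{eq:D0},
\[
\sum_{j=0}^ID_j\le8\eps+308\,\eps\sum_{j\ge1}2^{-j}\sqrt{j+1}\le C\eps.
\]

\emph{Conclusion.} In Lemma~\ref{le:comp} we can take $\omega'=\omega$ if $I=0$, and $\omega'=2T^{-1/p}=2a^2$ otherwise. In both cases $T\omega'/S\le2\eps$. By \eqref{eq:tele} and Lemma~\ref{le:comp}, every admissible $\M$ satisfies
\[
\E\,\phi(\zb,\vb)\le\E\,\phi\big(\zb,r_I(\M(\wb))\big)+C\eps.
\]
By \eqref{eq:lip} and \eqref{eq:smooth}, the left side is at least $\E J(\hat\M)-\eps$. The expectation on the right is at most $J(\M)+\eps+3a$ if $I=0$, where $a\le256\eps$, and at most $J(\M)+2\eps$ otherwise. Taking the infimum over $\M$ proves part 1). \hfill$\blacksquare$

\subsection{Proof of the lower bound}\label{sec:lower}
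For $\theta\in\{\pm1\}^d$ and $0<\delta\le1/2$, let $Q^\theta$ be the law of a pair $(i,\sigma)$, where $i$ is uniform on $\{1,\ldots,d\}$ and $\sigma$ is a sign with $\E[\sigma\mid i]=\delta\theta_i$.

\begin{lemma}\label{le:ass}
Let $\theta$ be uniformly distributed. If $\hat\theta\in[-1,1]^d$ is computed from at most $d/(8\delta^2)$ independent draws from $Q^\theta$ and from independent randomness, then $\E\langle\theta,\hat\theta\rangle\le d/2$.
\end{lemma}
\begin{proof}
Flipping $\theta_i$ changes the law of one draw by Kullback--Leibler divergence $\frac\delta d\log\frac{1+\delta}{1-\delta}\le4\delta^2/d$. By Pinsker's inequality, it changes the law of all draws by at most $1/2$ in total variation. Hence $\E[\theta_i\hat\theta_i]\le1/2$.
\end{proof}

\emph{A family of systems.} Let $h=\lfloor T/3\rfloor$, so that $3h\le T\le5h$. Choose a unit vector $\mathbf e\in\R^n$ and a linear functional $\mathbf e^*$ of norm one with $\mathbf e^*(\mathbf e)=1$. By comparison of volumes, the unit ball of $\ker\mathbf e^*$ contains $2^{n-1}$ points at mutual distance at least $1/2$. We call them \emph{symbols}.

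Let $\psi$ be a function of $(w_{2h-1:0},v_{2h-1:0})$ with $|\psi|\le1$ and $|\Delta\psi|\le\|\Delta\wb\|+\|\Delta\vb\|$. Take $\mathbf K'=0$ and
\begin{equation}\label{eq:hard}
\begin{aligned}
f_t&=\begin{cases}\psi(x_{2h-1:0},u_{2h-1:0})\,\mathbf e,&2h\le t<T,\\0,&\text{otherwise},\end{cases}\\
l(x,u)&=\max\{0,1+\mathbf e^*(x)\}.
\end{aligned}
\end{equation}
This system is $\ell_p$-stable and satisfies (A3) with $\gamma=2$ and $L=1$. For disturbances made of symbols,
\begin{equation}\label{eq:cpsi}
c=1+\frac{T-2h}{T}\,\psi,\qquad \frac{T-2h}{T}\ge\frac13.
\end{equation}
We design $\psi$ so that the first $h$ inputs announce a guess of $\theta$ and the next $h$ disturbances score it.

\emph{Encoding.} Let $d=\lceil hk\rceil$ and $b=a/250$. Since $k\le m/a\le m\sqrt T$, we have $2d\le mT^2\le2^{n-1}$. We can thus identify the pairs $(i,\sigma)$ with symbols. The disturbances $w_t=(i_t,\sigma_t)$ are i.i.d.\ with law $Q^\theta$, where
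\[
\delta=\frac{\eps}{7a\sqrt\tau}.
\]

Let $v_0,\ldots,v_{h-1}$ be independent and uniform on the unit ball. For fixed $v'_t$ and $\lambda>0$, we have $\E e^{-\lambda|v_t-v'_t|}\le m!/\lambda^m\le(m/\lambda)^m$. Markov's inequality with $\lambda=mh/(4bT)$ gives
\[
\Pr\Big(\sum_{t<h}|v_t-v_t'|\le4bT\Big)\le\Big(\frac{4ebT}{h}\Big)^{mh}\le\Big(\frac a4\Big)^{mh}.
\]
Moreover, $d\le mh\log_2(4/a)$. A maximal packing therefore supplies input sequences $\vb^\vartheta$, indexed by $\vartheta\in\{\pm1\}^d$, which are supported on $t<h$, obey (A2), and satisfy $\|\vb^\vartheta-\vb^{\vartheta'}\|\ge4b$ for $\vartheta\ne\vartheta'$.

\emph{Scoring.} For symbol sequences, define
\[
\psi_0(\wb,\vartheta)=-b\,\sat\Big(\frac{\sqrt\tau}{12h}\sum_{t=h}^{2h-1}\sigma_t\vartheta_{i_t}\Big).
\]
Changing $yT$ symbols changes $\psi_0$ by at most $2b\min\{1,\sqrt\tau y\}$. By \eqref{eq:star}, this is at most $y^{1/p}/2\le\|\Delta\wb\|$. Now set
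\begin{multline*}
\psi(\wb,\vb)=\min\Big\{b,\ \min_{\wb',\vartheta}\big[\psi_0(\wb',\vartheta)\\
+\|\wb-\wb'\|+\|\vb-\vb^\vartheta\|\big]\Big\}.
\end{multline*}
Here $\wb'$ ranges over sequences of pairs $(i,\sigma)$. The first norm counts only the times $h\le t<2h$, and the second only the times $t<h$. This $\psi$ meets the requirements of \eqref{eq:hard}.

Let $\vb^{\hat\theta}$ be a codeword nearest to $v_{h-1:0}$. Every other codeword is at distance at least $2b$, so its term in the minimum is at least $b$. For $\wb$ in the support of the disturbance, it follows that
\begin{equation}\label{eq:dom}
\psi(\wb,\vb)\ge\psi_0(\wb,\hat\theta),\qquad\psi(\wb,\vb^\theta)=\psi_0(\wb,\theta).
\end{equation}

\emph{The cost of a wrong guess.} For fixed $\theta$ and $\vartheta$,
\[
\E\,\psi_0(\wb,\vartheta)=-b\,\Phi\big(\delta\langle\theta,\vartheta\rangle/d\big).
\]
Here $\Phi(\mu)=\E\sat(\sqrt\tau X_h/(12h))$, and $X_j$ is a sum of $j$ independent signs of mean $\mu$. Differentiation gives
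\begin{multline*}
\Phi'(\mu)=\frac h2\,\E\Big[\sat\Big(\frac{\sqrt\tau(X_{h-1}+1)}{12h}\Big)\\
-\sat\Big(\frac{\sqrt\tau(X_{h-1}-1)}{12h}\Big)\Big].
\end{multline*}
The bracket is nonnegative. For $|\mu|\le\delta$,
\[
\frac{\sqrt\tau}{h}\,\E\big(|X_{h-1}|+1\big)\le\sqrt\tau\delta+2\sqrt{\tau/h}\le6.
\]
With probability at least $1/2$, neither term saturates. Thus $\Phi'\ge\sqrt\tau/24$ on $[-\delta,\delta]$.

Draw $\theta$ uniformly. For any learner, $\hat\theta$ is determined by the data, by $w_{h-1:0}$ and by independent randomness. It uses at most $ST+h\le6Sh$ draws from $Q^\theta$, and given $\theta$ it is independent of $w_{2h-1:h}$. Since $S\le k\tau a^2/\eps^2$, we have $48Sh\delta^2\le hk\le d$. Lemma~\ref{le:ass} and \eqref{eq:dom} yield
\begin{equation}\label{eq:gap}
\E\big[\psi(\wb,\vb)-\psi(\wb,\vb^\theta)\big]\ge b\,\frac{\sqrt\tau}{24}\,\frac\delta2\ge\frac\eps C.
\end{equation}
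The constant operator $\vb^\theta$ is admissible. By \eqref{eq:cpsi}, the excess cost is at least $\eps/C$ on average over $\theta$, and hence for some $\theta$. This proves part 2). \hfill$\blacksquare$

\begin{remark}
The upper bound uses the system and the loss only through \eqref{eq:lip}. It therefore also covers losses that are not sums over time, such as the smallest distance to an obstacle when $p=\infty$. The systems \eqref{eq:hard} have long memory, as the model of \cite{neursls} permits. We show next that contracting state-space systems are easier.
\end{remark}

\subsection{The case of contracting state-space systems}
Suppose that the base controller has been absorbed into the model, so that $\ub=\vb$, and that $x_t=f_t(x_{t-1},u_{t-1})+w_t$ with
\begin{equation}\label{eq:contr}
|f_t(x,u)-f_t(x',u')|\le\rho|x-x'|+|u-u'|
\end{equation}
for some $\rho\in[0,1)$.

\begin{theorem}\label{th:contr}
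Assume (A1), (A2), \eqref{eq:contr}, an $L$-Lipschitz loss, $S\ge m$ and $T\ge2$. With $\phi=c$ and suitable $q$ and $\V$, any learner that solves \eqref{eq:train} has excess cost at most
\[
\frac{CL}{1-\rho}\sqrt{\frac mS\log\frac{e}{1-\rho}}.
\]
Conversely, there is a time-invariant problem of this form, with $\rho=0$ and $L=1$, on which every learner has excess cost at least $C^{-1}\sqrt{m/S}$ for some time-varying laws $\mathcal D_t$.
\end{theorem}
\begin{proof}
Let $\eps=\sqrt{m/S}$ and $\Lambda=L/(1-\rho)$. Define $q$, $\V_j$, $r_j$ and $k$ as before, now with $a=1-\rho$. Take $I=\lceil\log_2(1/\eps)\rceil$ and $\V=\V_I$. Assumption (A3) holds with $p=1$ and $\gamma=2/(1-\rho)$. By \eqref{eq:lip}, \eqref{eq:tele} and Lemma~\ref{le:comp}, the excess cost is at most
\[
C\Lambda\eps+\E\sum_t(P_t-\hat P_t)G_t.
\]

Drive the system by $(\zb,\vb)$, and put $\bar x_t=f_t(x_{t-1},v_{t-1})$ and $\bar x_0=0$. Up to a term that does not depend on $z$, we have $G_t(z)=W_t(\bar x_t+z)/T$, where $W_t$ is the optimal cost-to-go under $\hat P$. Backward induction shows that $W_t$ is $\Lambda$-Lipschitz. It depends only on samples later than $t$.

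Let $\bar x_t^j$ be the value of $\bar x_t$ when $\vb$ is replaced by $r_j(\vb)$. Then $\bar x^I_t=\bar x_t$, and \eqref{eq:contr} gives $|\bar x_t^j-\bar x_t|\le2^{-j}$. Up to a constant, $G_t$ is the sum of the functions
\begin{align*}
g_t^0&=W_t(\bar x_t^0+\cdot)/T,\\
g_t^j&=\big[W_t(\bar x_t^j+\cdot)-W_t(\bar x_t^{j-1}+\cdot)\big]/T,\quad1\le j\le I,
\end{align*}
and $\osc g_t^j\le6\Lambda2^{-j}/T$. By \eqref{eq:hoef} and \eqref{eq:kappa},
\[
\E\sum_t(P_t-\hat P_t)G_t\le24\Lambda\sqrt{k/S}\,\sum_{j\ge0}2^{-j}\sqrt{j+1}.
\]
This proves the upper bound.

For the converse, take the function $\psi(w_1,v_0)$ built in Section~\ref{sec:lower} for horizon $3$, $p=\infty$ and the present $\eps$. Use the state $x=(x',x'')$ with norm $|x'|+|x''|$, the dynamics $x_t=(0,u_{t-1})+w_t$, and the loss $1+\psi(x',x'')$. Let $w_t=(w_t',0)$ with $w'_t\sim Q^{\theta_t}$, where the $\theta_t$ are independent and uniform. The input $u_{t-1}$ is chosen from $S$ draws of $Q^{\theta_t}$ and from information independent of $\theta_t$. Hence \eqref{eq:gap} applies at each of the times $1,\ldots,T-1$.
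\end{proof}

\section{Consequences for Neural System Level Synthesis}

\subsection{Training on whole trajectories is suboptimal}
One might hope to attain Theorem~\ref{th:main} with the original Neur-SLS loss by choosing the network carefully. This is impossible.

\begin{definition}
A learner is \emph{trajectory-wise} if it accesses the data only through the $S$ maps $\M\mapsto c(\wb^s,\M(\wb^s))$ on admissible operators.
\end{definition}

\smallskip
This includes Neur-SLS with any admissible architecture, even one tailored to the system, and with any regularizer. It also includes stochastic gradient descent, early stopping, model selection by validation loss, and sampling from a Gibbs posterior.

\begin{theorem}\label{th:erm}
Let $T=3$, $m=1$, $p\in[1,\infty]$, $\eps\in(0,1]$ and
\[
1\le S\le\frac{1}{2\eps^4}\left\lfloor\frac{n-1}{\log_2(2/\eps^2)}\right\rfloor.
\]
There is a problem satisfying (A3) with $\gamma=2$ and $L=1$ on which every trajectory-wise learner has excess cost at least $\eps/216$ for some laws obeying (A1). On the same problem, the recombined learner has excess cost at most $C/\sqrt S$.
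\end{theorem}
\begin{proof}
Let $B\geq1$ be the integer part in the statement. Let $d_0$ be the power of two in $(\eps^{-2}/2,\eps^{-2}]$, and set $d=Bd_0$ and $\delta=\eps/3$. Consider the vectors $y\in\{\pm1\}^d$ made of $B$ blocks, each equal to a row of a Hadamard matrix of order $d_0$ or to its negative. There are $(2d_0)^B$ of them, and $d\le(2d_0)^B\le2^{n-1}$. So we can let the symbol $w_0$ encode an index $i\le d$, let $w_1$ encode such a $y$, and set $w_2=0$. For $|v_0|\le1$, define
\[
\psi=-v_0\,y_i/12.
\]
A change of symbol gives $\|\Delta\wb\|\ge1/6$, so $|\Delta\psi|\le\|\Delta\wb\|+\|\Delta\vb\|$. Extend $\psi$ with the same Lipschitz constant by McShane's theorem, saturate it, and use the system \eqref{eq:hard}.

The coefficients of a vector $\mu\in\R^{d_0}$ in the Hadamard rows have absolute sum at most the Euclidean norm of $\mu$. Since $\delta\sqrt{d_0}\le1$, for every $\theta\in\{\pm1\}^d$ there is a law of $y$ with mean $\delta\theta$. Give $w_1$ this law, and let $i$ be uniform and independent of $y$.

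By \eqref{eq:cpsi}, the $s$-th loss map is $\M\mapsto1-\M_0(i^s)\,y^s_{i^s}/36$. It is determined by the pair $(i^s,y^s_{i^s})$, which has law $Q^\theta$. As $S\le d/\eps^2\le d/(8\delta^2)$, Lemma~\ref{le:ass} applies to $\hat\theta_i=\hat\M_0(i)$. The excess cost, averaged over $\theta$, is
\[
\frac{\delta}{36}\Big(1-\frac{\E\langle\theta,\hat\theta\rangle}{d}\Big)\ge\frac{\eps}{216}.
\]
Finally, $N_p(\eps')\le3/\eps'^2$ for every $\eps'\in(0,1]$ when $T=3$ and $m=1$. The last claim thus follows from Theorem~\ref{th:main} if $S\ge3$, and from \eqref{eq:lip} otherwise.
\end{proof}

A trajectory-wise learner tests each sampled future against only one sampled past. Recombination tests it against all of them.

\begin{remark}
Independence in (A1) cannot be dropped. In the proof above, let $w_0$ encode a uniform index $i\le2^{n-1}$, let $w_1$ encode the sign $\sigma=\theta_i$, and take $\psi=-v_0\sigma/12$. If $S\le2^{n-2}$, at least half of the signs are unobserved. Every learner then has excess cost at least $1/72$ for some $\theta$.
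\end{remark}

\subsection{Realization by neural networks}
\begin{corollary}
Under the respective assumptions, the upper bounds of Theorems~\ref{th:main} and~\ref{th:contr} are attained by a randomized learner for which $\hat\M_t$ is a ReLU network of $w_{t:0}$ for $t<T$ and is zero afterwards.
\end{corollary}
\begin{proof}
Build $q$ from a cubic grid with cells of diameter at most $\eps$ and a uniformly random shift. The upper bounds hold for every shift. Let $\Gamma$ range over the products of $t+1$ cells that meet the unit ball, and put
\[
\chi_\Gamma=\min\{1,\nu\operatorname{dist}_\infty(\cdot,\Gamma^c)\},\qquad\hat\M_t=\sum_\Gamma\chi_\Gamma\,\hat\pi_t(\Gamma).
\]
Each $\chi_\Gamma$ is built from affine functions by minima and maxima, so $\hat\M_t$ is a ReLU network. At most one term is nonzero at any point, so (A2) holds. The network agrees with $\hat\pi(q(\wb))$ unless some coordinate of $w_{T-1:0}$ lies within $1/\nu$ of a grid hyperplane. For $\nu$ large enough, this event has probability at most $\eps$ over the shift, uniformly in $\wb$. By \eqref{eq:lip}, the excess cost increases by at most $2L\gamma\eps$.
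\end{proof}

These networks can be exponentially large, and our guarantees require an exact solution of \eqref{eq:train}. We make no claim about the time needed to compute one.

\section{Conclusions}
Under bounded independent disturbances, bounded learned inputs, a Lipschitz loss and a known incrementally stable base loop, the data needed to learn over all stabilizing policies does not grow with the state dimension. In the worst case it is given by \eqref{eq:N}, and for finite $p$ it is bounded uniformly in the horizon. Enlarging the class of stable operators is not enough to reach this rate, because the training loss must change as well. Open questions include efficient approximate solutions of the recombined problem, output feedback, and the benefit of identically distributed disturbances for contracting systems.

\end{document}
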